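# The Cost of Simulated Annealing with Constant Temperature for Steady-State Optimization

Claude

*Autonomous unpublished manuscript*

We determine how much simulation a search with constant temperature needs when the objective function values are steady-state means. Each feasible solution is a Markov chain with unknown transition probabilities, costs in $[0,1]$, and a known bound $\tau$ on its mixing time. We consider acceptance rules that are the same in every iteration, retain no data between iterations, and do not control the simulator's random numbers. A rule must make the most visited solution (after normalization) eventually $\epsilon$-optimal, almost surely, on every problem. It must also satisfy a selectivity condition corresponding to a temperature $T\le1$. Let $\Lambda=\ln\min\{N,1/\epsilon\}$, where $1/N$ is a known lower bound on the stationary probabilities and $N=\infty$ if there is none. We show that the least worst-case expected effort of such a rule is of order $\tau(T^{-2}+T^{-1}\Lambda)$ when simulation runs can only be started and extended. It is of order $\tau(T^{-2}+T^{-1}\sqrt\Lambda)$ when simulation states can be saved and reused. Annealing algorithms attain both bounds, and for $\epsilon=0$ and finite $N$ they have exactly the law of noise-free annealing with Barker's acceptance probabilities. For $\epsilon=0$ and $N=\infty$, no convergent rule of this kind has bounded effort.

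*(Simulated Annealing; Steady-State Simulation; Initialization Bias; Simulation Optimization; Lower Bounds)*

## 1. Introduction

Many design problems ask for the configuration of a stochastic system with the smallest long-run average cost. For a finite set $\mathcal S$ of configurations, the problem is

$$\min_{x\in\mathcal S}f(x),\qquad f(x)=\lim_{n\to\infty}\frac1n\sum_{i=1}^n h_x(Y_i(x))\quad\text{a.s.},\tag{1}$$

where $\{Y_i(x)\}$ is a Markov chain that can be simulated. An estimate of $f(x)$ from a finite run is noisy, and it is also biased by the initial state.

Alrefaei and Andradóttir (1999) approach problem (1) by simulated annealing with a constant temperature $T$. Their first algorithm reports the solution with the largest normalized number of visits. Their convergence theorem for steady-state problems (Theorem 6) requires run lengths that tend to infinity. Their second algorithm allows a constant sample size when the observations are unbiased, but they note in Remark 5 that it is hard to tell how large the sample must be for the search to favor good solutions. This raises two questions about problem (1). Can the simulation effort be held constant along with the temperature? If so, how large must it be?

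Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) analyze annealing with decreasing temperatures and increasingly precise estimates. Fox and Heine (1995) gain precision by retaining earlier observations of each solution.

Other authors change the acceptance rule so that the Gibbs distribution is preserved exactly. Ceperley and Dewing (1999) and Ball et al. (2018) do this for normal noise with known variance. Zhang et al. (2020) treat bounded observations, and they prove a lower bound for exact rules that is of order $T^{-2}$ in our notation. Sanderski et al. (2026) use Poisson product estimators. All of these methods start from unbiased observations, which a steady-state simulation does not supply.

The removal of initialization bias has been studied separately. Asmussen et al. (1992) and Propp and Wilson (1998) sample exactly from the stationary distribution of an unknown finite chain, at a cost at least proportional to the number of states. Lee et al. (2014) use a known atom, Glynn and Rhee (2014) use a coupling, and Göbel et al. (2024) use a mixing bound together with computable transition probabilities. These papers do not ask how much of the bias an optimization method is obliged to remove.

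We answer both questions for costs in $[0,1]$, a known mixing bound $\tau$, and acceptance rules that retain no data between iterations (Definitions 2 and 3). The effort of a rule is its worst-case expected number of simulated transitions per iteration, with a correction for rules that seldom move. With $\Lambda$ as in the abstract, our main result (Theorem 9) gives the least effort up to absolute constants:

| Access to the simulation | Least effort at temperature $T\le 1$ |
|---|---|
| Runs can be started and extended | $\tau\,(T^{-2}+T^{-1}\Lambda)$ |
| States can also be saved and reused | $\tau\,(T^{-2}+T^{-1}\sqrt\Lambda)$ |

The lower bounds assume neither unbiasedness nor detailed balance. They follow from the convergence of the most visited solution, together with one inequality that fixes the temperature scale. When $\Lambda=\infty$, convergence alone rules out bounded effort.

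The customary design, one warm-up period followed by one long run, suggests an effort of order $\tau(T^{-2}+\Lambda)$. This is wrong in both settings. Without saved states, every rule must pay for about $1/T$ warm-up periods. With one saved state and fixed $T$, the expected work is a vanishing fraction of a single warm-up period as $\Lambda$ grows.

In §2 we define the model and give an algorithm that uses ordinary runs. In §3 we give a variant that saves states. In §4 we prove the lower bounds, and in §5 we discuss the scope of the results.

## 2. Simulated Annealing for Steady-State Objective Functions

A *simulator* consists of a state space $E$, a transition kernel $P$, an initial state $y_0$, and a cost function $h:E\to[0,1]$. We write $\|\cdot\|$ for total variation distance. All constants in $O(\cdot)$ are absolute.

ASSUMPTION 1. *For a known integer $\tau\ge1$, the kernel $Q=P^\tau$ of every simulator satisfies $\|Q(y,\cdot)-Q(y',\cdot)\|\le1/2$ for all $y,y'\in E$.*

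Each simulator then has a unique stationary distribution $\pi$, its objective function value is $f=\pi h$, and

$$\|Q^i(y,\cdot)-Q^i(y',\cdot)\|\le2^{-i},\qquad\|Q^i(y,\cdot)-\pi\|\le2^{-i}.\tag{2}$$

ASSUMPTION 2. *The numbers $N\in[4,\infty]$, $\epsilon\in[0,1/20]$, and $T\in(0,1]$ are known. If $N<\infty$, then every simulator satisfies $\pi(y)\ge1/N$ for all $y\in E$. If $N=\infty$, the state spaces are unrestricted.*

Both assumptions hold throughout. Put $\beta=1/T$ and $\Lambda=\ln\min\{N,1/\epsilon\}$. A solution $x$ is *$\epsilon$-optimal* if $f(x)\le\min f+\epsilon$. The next definition describes the search of Alrefaei and Andradóttir (1999), with the acceptance rule left open.

DEFINITION 1. A *problem* is a finite connected graph on a set $\mathcal S$ of at least two solutions, with symmetric positive edge weights $R'(x,z)$ and a simulator for each solution. Let $D(x)=\sum_zR'(x,z)$. From $X_k=x$, the search proposes a neighbor $z$ with probability $R'(x,z)/D(x)$ and moves there if the acceptance rule accepts. Let $V_k(x)$ be the number of visits to $x$ through iteration $k$. The estimate $X_k^*$ maximizes $V_k(x)/D(x)$, and it changes only when it is strictly overtaken.

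DEFINITION 2. A *rule* is a randomized procedure that is given $E$, $h$, and $y_0$ for the current and proposed simulators. It observes transitions, stops almost surely, and accepts or rejects. Each transition uses fresh randomness. The rule receives no other information about the problem, the iteration number, or earlier iterations.

- A *replication rule* may start runs at $y_0$ and extend its runs, in any order.
- A *branching rule* may draw from $P(y,\cdot)$ for any state $y$ that it names.

We identify a solution with its simulator. Let $a(x,z)$ be the probability that the rule accepts a move from $x$ to $z$, and let $c(x,z)$ be the expected number of transitions it uses.

DEFINITION 3. A rule is *convergent* if, for every problem and starting solution, $X_k^*$ is almost surely $\epsilon$-optimal for all large $k$. It is *$T$-selective* if

$$a(x,z)\le e^{-\beta/4}a(z,x)\quad\text{whenever }f(z)-f(x)\ge1/2.$$

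Its *effort* is the least $\mathcal C$ such that, for all simulators $x$ and $z$,

$$c(x,z)+c(z,x)\le\mathcal C\,[a(x,z)+a(z,x)].\tag{3}$$

The effort is infinite if no such number exists.

REMARK 1. Noise-free annealing at temperature $T$ is $T$-selective, even with $e^{-\beta/2}$ in place of $e^{-\beta/4}$. The right side of (3) prevents a rule from appearing cheap by rejecting most proposals without simulation. If $a(x,z)+a(z,x)\ge1$ for all pairs, the effort is within a factor of two of $\sup c(x,z)$.

We need three lemmas. A *$p$-coin* is a Bernoulli variable with mean $p$. In counting work, we use the following fact repeatedly: if each call to a subroutine has conditional expected cost at most $c$, then the expected total cost is at most $c$ times the expected number of calls.

LEMMA 1 (HUBER 2016). *Let $c>1$ and $0<\kappa<1$. There is an algorithm, depending only on $c$ and $\kappa$, that turns independent $p$-coins into a $cp$-coin whenever $cp\le1-\kappa$. It uses at most $9.5c/\kappa$ coins in expectation.*

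Part (a) of the next lemma combines the Poisson thinning of Zhang et al. (2020) with the two-coin method of Gonçalves et al. (2017).

LEMMA 2. *Let $Z\in[-1,1]$ have an unknown distribution with mean $\theta$ and variance at most a known $v$. Let $b\ge1$. From an expected number $O(b+b^2v)$ of independent copies of $Z$, one can generate*

(a) *a $1/(1+e^{b\theta})$-coin;*

(b) *if $|b\theta|\le1$, a random variable in $[-2,2]$ with mean $b\theta$.*

PROOF. (a) Let $F$ be the law of $Z$, and put $s=1/(4+bv)$ and $\lambda=b/(2s)$. Draw a Poisson$(2\lambda)$ number of copies, and retain a value $z$ with probability $(1\pm sz)/2$. According to the sign chosen, this gives a Poisson process with intensity $\lambda(1\pm sz)F(dz)$. Call its law $P_\pm$.

Let $\Psi$ be the sum of $\varphi(sz)$ over the retained points, where $\varphi(t)=\ln[(1+t)/(1-t)]$. The density of $P_-$ with respect to $P_+$ is $e^{b\theta-\Psi}$. Therefore

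$$a_+=E_+\min\{1,e^{-\Psi}\}\quad\text{and}\quad a_-=E_-\min\{1,e^{\Psi}\}$$

satisfy $a_-=e^{b\theta}a_+$. Choose a sign uniformly, flip the corresponding $a_\pm$-coin, and repeat until a success occurs. The final sign is $+$ with probability $a_+/(a_++a_-)=1/(1+e^{b\theta})$.

One round uses $4b+b^2v$ copies on average, so it remains to bound $a_++a_-$ from below. By symmetry assume $\theta\le0$, and put $w=b|\theta|$. For $|t|\le1/4$ we have $(1+t)\varphi(t)\le2t+4t^2$ and $(1+t)\varphi(t)^2\le8t^2$. Also $bsE[Z^2]\le bs(v+\theta^2)\le1+w/4$. The moment formulas for Poisson sums give

$$E_+\Psi\le2-w/2,\qquad\operatorname{Var}_+\Psi\le4+w.$$

By Chebyshev's inequality, $P_+\{\Psi>6\}\le(4+w)/(4+w/2)^2\le1/4$. Hence $a_+\ge\frac34e^{-6}$.

(b) Now $r=1/(1+e^{b\theta})$ lies in $[1/4,3/4]$, and

$$b\theta=\ln(1-r)-\ln r=\sum_{j\ge1}\frac{(1-r)^j-r^j}{j}.$$

Draw $J$ with $P\{J=j\}=(4/5)^j/(j\ln5)$. Using part (a) and Lemma 1, let $I_1$ be the product of $J$ independent $\frac54(1-r)$-coins, and let $I_2$ be the product of $J$ independent $\frac54r$-coins. Return $(I_1-I_2)\ln5$. This has the required mean and range, and it calls part (a) $O(1)$ times in expectation. □

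The third lemma provides a warm-up procedure. Its division into a cheap usual branch and an expensive rare branch follows Göbel et al. (2024). Its use of Lemma 1 follows Lee et al. (2014).

LEMMA 3. *Suppose $\Lambda<\infty$. A single run can be stopped after $O(\tau\Lambda)$ expected transitions so that its final state has a distribution $\nu$ with $\|\nu-\pi\|\le\epsilon/2$. If $N\le1/\epsilon$, then $\nu=\pi$ for every initial state.*

PROOF. If $N>1/\epsilon$, take $\lceil\log_2(2/\epsilon)\rceil$ steps of $Q$.

Otherwise $N$ is finite and $|E|\le N$. Let $M=Q^{\lceil3\log_2N\rceil}$. We show that $O(1)$ expected steps of $M$ suffice. By (2),

$$M(y,s)\ge\frac1{2N},\qquad|\Delta(y,s)|\le N^{-3},\quad\text{where }\Delta(y,s)=M(y,s)-M(y_0,s).$$

The run thus reaches any specified state within $2N$ expected steps. By waiting for $y$ and then continuing, we can draw independently from $M^j(y,\cdot)$, for $j\le9$, in $O(N)$ expected steps.

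Let $\nu_j=M^j(y_0,\cdot)$. Since $\nu_{j+1}=\nu_1+\nu_j\Delta$, we have

$$\pi-\nu_9=\sum_{j\ge9}\nu_1\Delta^j.$$

Apply Lemma 2(b), with $b=N^3$ and $v=1$, to a difference of two indicators, and divide by $b$. In $O(N^7)$ expected steps, this gives an unbiased estimate of any entry of $\Delta$ that is bounded in absolute value by $2N^{-3}$.

Fix $s\in E$. Choose $j\ge9$ with probability $2^{8-j}$. Draw $s_0$ from $\nu_1$, draw $s_1,\dots,s_{j-1}$ independently and uniformly from $E$, and set $s_j=s$. Let $R_s$ be $2^{j-8}|E|^{j-1}$ times the product of independent estimates of $\Delta(s_{i-1},s_i)$, $i=1,\dots,j$. Then

$$E[R_s]=\pi(s)-\nu_9(s),\qquad|R_s|\le(4/N^2)^j\le N^{-9},$$

and $R_s$ costs $O(N^7)$ expected steps.

Put $\kappa=1/(4N)$. Since $\nu_9(s)\ge2\kappa$, Lemma 1 gives a $(1-\nu_9(s))/(1-\kappa)$-coin $I$ in $O(N^2)$ expected steps. The variable $A_s=1-(1-\kappa)I$ lies in $[\kappa,1]$ and has mean $\nu_9(s)$. With $\rho=4N^{-8}$, the variable $A_s+R_s/\rho$ therefore lies in $[0,2]$. Its mean is $\nu'(s)$, where $\nu'=\nu_9+(\pi-\nu_9)/\rho$. In particular, $\nu'$ is a probability vector.

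With probability $1-\rho$, take nine steps of $M$ and stop. Otherwise, repeatedly choose $s$ uniformly and accept it with probability $(A_s+R_s/\rho)/2$, using fresh variables each time. Then run until the accepted state is reached, and stop. This second branch ends with law $\nu'$ after $2|E|$ expected trials, so it costs $O(N^8)$ steps. The final law is $(1-\rho)\nu_9+\rho\nu'=\pi$, and the expected number of steps is $O(1)$. □

Given a batch length $L$ and a path $Y_0,Y_1,\dots$ of $Q$, define

$$H=\frac1L\sum_{i=L}^{2L-1}h(Y_i),\qquad g(y)=E[H\mid Y_0=y],\qquad\tilde f=\nu g.$$

By (2), $|\operatorname{Cov}(h(Y_i),h(Y_j))|\le2^{-|i-j|}/4$ under any initial distribution. Also $\pi g=f$. Consequently,

$$\operatorname{Var}H\le1/L,\qquad|g(y)-g(y')|\le2^{-L},\qquad|\tilde f-f|\le\epsilon/2,\tag{4}$$

and $\tilde f=f$ when $N\le1/\epsilon$. We can now state the first algorithm.

**Algorithm 1**

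*Parameters:* $R'$, $T$, $\tau$, $N$, $\epsilon$. Let $L=\lceil\beta\rceil$.

*Step 0:* Choose $X_0$, record one visit to it, and set $k=0$ and $X_0^*=X_0$.

*Step 1:* With $X_k=x$, propose $z$ with probability $R'(x,z)/D(x)$.

*Step 2:* To produce one copy of $Z$, warm up a new run of each simulator as in Lemma 3. Continue the two runs to obtain batch means $H_x$ and $H_z$, and let $Z=H_z-H_x$.

*Step 3:* Apply Lemma 2(a), with $b=\beta$ and $v=2/\beta$, to independent copies of $Z$. Set $X_{k+1}=z$ if the coin equals 1, and $X_{k+1}=x$ otherwise.

*Step 4:* Increase $k$, update $V_k$ and $X_k^*$, and return to Step 1.

THEOREM 4. *Suppose $\Lambda<\infty$. Steps 2 and 3 of Algorithm 1 form a convergent, $T$-selective replication rule with*

$$a(x,z)=\frac1{1+e^{\beta(\tilde f(z)-\tilde f(x))}}.\tag{5}$$

*Its effort and its expected number of transitions per iteration are $O(\tau(\beta^2+\beta\Lambda))$. On each problem, the probability that $X_k^*$ is not $\epsilon$-optimal decays geometrically in $k$.*

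PROOF. By (4), $Z$ has mean $\tilde f(z)-\tilde f(x)$ and variance at most $2/\beta$. Lemma 2(a) gives (5) from $O(\beta)$ expected copies, each costing $O(\tau(\Lambda+\beta))$ transitions. Since $a(x,z)+a(z,x)=1$, the effort obeys the same bound. If $f(z)-f(x)\ge1/2$, then $\tilde f(z)-\tilde f(x)\ge1/4$, so the rule is $T$-selective.

The chain $\{X_k\}$ is finite, irreducible, and reversible with respect to $D(x)e^{-\beta\tilde f(x)}$. Its visit frequencies converge almost surely, and any fixed deviation from their limits has geometrically small probability. Thus $X_k^*$ eventually minimizes $\tilde f$, with geometrically small error probability. By (4), every minimizer of $\tilde f$ is $\epsilon$-optimal. □

REMARK 2. When $N\le1/\epsilon$, equation (5) is the acceptance probability of Barker (1965) for the true objective function. The warm-up then gives the law $\pi$ from any state, so no restarts are needed. If the simulators share a state space, the whole search can be carried out on one continuing run whose parameter is switched.

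## 3. A Variant That Saves Simulation States

The variant in this section makes its comparisons from short runs, without the warm-up of Lemma 3, and then corrects for their bias. As in Glynn and Rhee (2014), the correction is simulated only occasionally. Here, however, it must remain bounded after division by its sampling probability. Branching makes this possible: all batches started from one saved state are conditionally independent, so Lemma 2(b) applies to them after a single warm-up.

Let

$$b=\max\{\beta,\sqrt\Lambda\},\qquad L=\lceil b\rceil,$$

and define $H$, $g$, and $\tilde f$ with this batch length. Write $H(y)$ for a batch mean started from $y$, and put $f^\circ=g(y_0)$.

**Algorithm 2**

*Parameters and Steps 0, 1, and 4:* As in Algorithm 1, with the new value of $L$.

*Step 2:* For either simulator, a *correction* $W$ is generated as follows. With probability $1-\beta/b$, set $W=0$. Otherwise, warm up one run as in Lemma 3 and save its final state $Y$. Then obtain $W$ by applying Lemma 2(b), with parameters $b$ and $v=2/b$, to independent copies of $H(Y)-H(y_0)$.

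*Step 3:* Generate two independent coins by Lemma 2(a). The first uses copies of $H_z-H_x$, with each batch started from its simulator's initial state, and parameters $\beta$ and $v=2/b$. The second uses copies of $(W_z-W_x)/4$ and parameters $4$ and $v=1$. Repeat until the coins agree, and accept $z$ if their common value is 1.

Multiplying odds by waiting for two coins to agree is a known device; see Stumpf-Fétizon and Gonçalves (2026).

THEOREM 5. *Suppose $\Lambda<\infty$. Steps 2 and 3 of Algorithm 2 form a convergent, $T$-selective branching rule that satisfies* (5). *Its effort and its expected number of transitions per iteration are $O(\tau(\beta^2+\beta\sqrt\Lambda))$. On each problem, its error probability decays geometrically in $k$.*

PROOF. Given $Y$, the variable $H(Y)-H(y_0)$ has variance at most $2/b$. By (4), its mean $g(Y)-g(y_0)$ has absolute value at most $2^{-L}\le1/(2b)$. Hence Lemma 2(b) applies for every value of $Y$, and

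$$|W|\le2,\qquad E[W]=\beta(\tilde f-f^\circ),\qquad|E[W]|\le1/2.$$

When the correction is simulated, it uses one warm-up and $O(b)$ expected batches. Its expected cost is therefore $(\beta/b)\,O(\tau(\Lambda+b^2))=O(\tau\beta b)$.

The first coin has odds $\exp[-\beta(f^\circ(z)-f^\circ(x))]$ and uses $O(\beta)$ expected batches. The second has odds $\exp[-E(W_z-W_x)]$ and uses $O(1)$ expected corrections. Each coin thus costs $O(\tau\beta b)$.

The mean of the second coin lies in $[1/4,3/4]$, so the coins agree with probability at least $1/4$. Given agreement, the odds are the product of the two odds. This proves (5) and the cost bound. The other claims follow as in Theorem 4. □

## 4. The Effort Required by Any Convergent Rule

Throughout this section we fix a convergent rule with finite effort $\mathcal C=\tau C$. Let $\alpha=1$ if it is a replication rule and $\alpha=1/2$ if it is a branching rule.

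We first show that convergence forces detailed balance with respect to some potential. The argument applies Kolmogorov's cycle criterion along a long path. Zhang et al. (2020) also use a path to accumulate small errors in acceptance probabilities.

PROPOSITION 6. *There is a real function $u$ on the simulators with $f\ge1/5$ such that, for any two of them, $a(x,z)>0$ and $a(x,z)/a(z,x)=e^{u(x)-u(z)}$. Moreover, $u(x)<u(z)$ whenever $f(x)<f(z)-\epsilon$.*

PROOF. Suppose $f(x)>\epsilon$ and $a(x,z)=0$. Form a path from $x$, $z$, and a one-state simulator with cost 0. The search started at $x$ never moves, contradicting convergence. Hence $a(x,z)>0$ whenever $f(x)>\epsilon$.

Let $r(x,z)=\ln[a(x,z)/a(z,x)]$. Suppose that $r(x,x')+r(x',z)+r(z,x)\ne0$ for three simulators with $f\ge1/5$. By reversing their order if necessary, we may assume that the sum is positive. Form the path

$$x^*,\ x,\ x',\ z,\ x,\ x',\ z,\ \dots,\ x,$$

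where $x^*$ is a one-state simulator with cost $1/10$. Then $x^*$ is the only $\epsilon$-optimal solution.

The search is an irreducible birth-death chain. The logarithm of its stationary probability divided by $D$ changes by $r$ along each edge. With enough repetitions, this quantity is larger at the last solution than at $x^*$. The ergodic theorem then gives $X_k^*\ne x^*$ for all large $k$, a contradiction. So all such sums vanish, and we may take $u(x)=r(x,o)$ for a fixed simulator $o$ with $f(o)\ge1/5$.

Now suppose $f(x)<f(z)-\epsilon$, and start the search at $z$ on the problem with just these two solutions. We check that $u(x)\ge u(z)$ contradicts convergence.

- If $u(x)>u(z)$, then $z$ has the larger visit frequency.
- If $a(x,z)=a(z,x)=1$, then $z$ is never strictly overtaken.
- If $a(x,z)=a(z,x)<1$, then $V_k(z)-V_k(x)$, observed at the successive entrances to $z$, is a nondegenerate symmetric random walk. It is positive infinitely often. □

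We use simulators obtained by *slowing* a kernel $\bar P$, that is, by taking $P=(1-1/\tau)I+\bar P/\tau$. Slowing preserves the stationary distribution. If all rows of $\bar P$ dominate a common measure of mass $0.7$, then Assumption 1 holds because $(1-0.7/\tau)^\tau<1/2$.

For $q\in[1/4,3/4]$, let $o_q$ be the slowed version of independent Bernoulli$(q)$ sampling on $\{0,1\}$, with $h(y)=y$ and $y_0=0$. Put $G(q)=u(o_q)$. By Proposition 6 we can fix $\gamma$ with

$$0<\gamma\le2[G(3/4)-G(1/4)].$$

For a $T$-selective rule we may take $\gamma=\beta/2$. Whenever $1/(2\delta)$ is an integer, there is an interval $[q,q+\delta]\subset[1/4,3/4]$ with

$$G(q+\delta)-G(q)\ge\gamma\delta.\tag{6}$$

Given $q$, define a *test* of a slowed simulator $z$ with $f(z)\ge1/5$ as follows. Apply the rule to $(o_q,z)$ or to $(z,o_q)$, chosen by a fair coin, and repeat until a move is accepted. Return 1 if the accepted move was of the first kind. By Proposition 6,

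$$P\{\text{the test returns }1\}=\frac1{1+e^{u(z)-G(q)}}.\tag{7}$$

By (3), the test uses at most $\tau C$ expected transitions. It can generate the transitions of $o_q$ and the holding steps of $z$ by itself. We call the remaining transitions, which are draws from the kernel $\bar P$ of $z$, *queries*. The expected number of queries is at most $C$. We will also use the inequality $1/(1+e^s)\le1/2-s/5$ for $0\le s\le1$.

PROPOSITION 7. *If the rule is $T$-selective, then $C\ge\beta^2/1100$.*

PROOF. Take $\gamma=\beta/2$ and $\delta=1/(2\lceil\beta\rceil)$ in (6), so that $\gamma\delta\ge1/8$. By (7), the probabilities of returning 1 for $z=o_q$ and for $z=o_{q+\delta}$ differ by at least $1/40$. One query contributes at most $16\delta^2/3$ to the relative entropy between these two experiments. Wald's identity and Pinsker's inequality give $2(1/40)^2\le16C\delta^2/3\le4C/(3\beta^2)$. □

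The next proposition accounts for the initial transient. We hide a counter in the names of the states, and let the cost depend very slightly on that counter. The counter resets often enough for the chain to mix rapidly. Convergence nevertheless obliges the rule to respond to the effect of the counter on $f$.

PROPOSITION 8. *Let $K\ge1$ be an integer and let $B=32^K$. If $B^{52}\le\min\{N,1/\epsilon\}$ and $\gamma\le B^7$, then $C+1\ge\gamma K^\alpha/1000$.*

PROOF. Put

$$\delta=B^{-7},\qquad n=B^8,\qquad m=B^{25},\qquad C'=C+1.$$

Choose $q$ as in (6), and let $p=q-\delta\in[1/5,3/4]$. Define a set $A$ of bits, a function $w$ on $\{0,\dots,K\}$, and a number $\mu$ by

$$\begin{aligned}
\alpha=\tfrac12:&\quad A=\{0,1\},&&w(t)=1\{t=K\},&&\mu=4^{-K};\\
\alpha=1:&\quad A=\{1\},&&w(t)=\frac1B\sum_{j=0}^{K-1}(4/p)^j\,1\{t\ge j\},&&\mu=K/B.
\end{aligned}$$

In both cases $0\le w\le1$ and $\mu\ge1/B$. Let $\eta=3\delta/\mu$, so that $\eta\le3B^{-6}$.

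*Part 1: The simulators.* Let $E=\{0,1\}\times\{1,\dots,m^2\}$ and $y_0=(0,1)$. The cost of a state is its first coordinate, which we call its *bit*. Each state $y$ also has a *type* $t(y)\in\{0,\dots,K\}$, which is not disclosed to the rule. For each bit in $A$, exactly $m$ states with that bit have each of the types $1,\dots,K$. All other states have type 0. We choose the assignment of types uniformly at random.

For $\eta'\in\{0,\eta\}$, a transition of $\bar P$ from a state of type $t$ proceeds as follows.

1. Draw a bit $\omega$ with mean $p+\eta'w(t)$.
2. Draw an independent *mark*, which succeeds with probability $1/4$.
3. Set $t'=\min\{t+1,K\}$ if $\omega\in A$ and the mark succeeds. Otherwise set $t'=0$.
4. Move to a uniformly chosen state with bit $\omega$ and type $t'$.

Let $z_{\eta'}$ be the slowed simulator. The rows of $\bar P$ dominate a common measure of mass $\frac34(1-\eta)\ge0.7$, so Assumption 1 holds. Each value of the bit always has probability at least $1/8$. Hence every nonempty class of states with a given bit and type has stationary probability at least $\frac34\,32^{-K}$. Each state therefore has stationary probability at least $B^{-52}$, so Assumption 2 holds.

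Clearly $f(z_0)=p$. Under $z_\eta$, we have $\pi\{t=K\}=4^{-K}$ when $\alpha=1/2$, and $\pi\{t\ge j\}\ge(p/4)^j$ for $j\le K$ when $\alpha=1$. In both cases,

$$f(z_\eta)=p+\eta\,E_\pi[w(t)]\ge p+\eta\mu=q+2\delta.$$

Since $\delta>\epsilon$, Proposition 6 gives $u(z_0)<G(q)$ and $u(z_\eta)>G(q+\delta)$. By (6) and (7), for every assignment of types, the test returns 1 with probability at least $1/2$ on $z_0$ and at most $1/2-\gamma\delta/5$ on $z_\eta$.

*Part 2: Removing the information in the state names.* Call a state *seen* once it has been queried or returned. We define an *ideal experiment*. A state that is first seen as a query is given type 0. To answer a query, draw $\omega$ and $t'$ as above, return a uniformly chosen unseen state with bit $\omega$, and give it type $t'$.

In the real experiment, condition on the history and on the types of the seen states. The remaining assignment is uniform subject to the class sizes. During the first $n$ queries, a newly queried state therefore has nonzero type with probability at most $Km/(m^2-2n)\le2K/m$. An answer repeats a seen state with probability at most $2n/m$. Given $\omega$ and $t'$, an answer that is not a repeat is uniform among the unseen states with bit $\omega$. So the two experiments can be coupled to agree for $n$ queries, except with probability at most $4n^2/m\le1/n$.

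Stop the ideal experiment after at most $n$ queries. Let $\sigma$ be the number of queries made, and let $I$ indicate that the test has returned 1. Write $E_0$ and $E_\eta$ for expectations in the ideal experiment. The real test makes more than $n$ queries with probability at most $C/n$. Hence

$$E_0\sigma\le C',\qquad E_0I-E_\eta I\ge\gamma\delta/5-2C'/n.\tag{8}$$

*Part 3: A first-order expansion.* Let $y_i$ be the $i$th queried state, and let $\omega_i$ be the bit of the answer. Put

$$w_i=w(t(y_i)),\qquad\xi_i=\frac{\omega_i-p}{p(1-p)},\qquad\Gamma_i=\prod_{j\le i}(1+\eta w_j\xi_j).$$

Under $E_0$, given the full past including the marks, $\xi_i$ has mean zero and second moment at most 10. The martingale $\Gamma_i$ is the likelihood ratio, so $E_\eta I=E_0[I\Gamma_\sigma]$.

Let $\chi=E_0(\Gamma_\sigma-1)^2$. For each $i$, we have $E_0[(\Gamma_{i-1}-1)^2;\sigma\ge i]\le\chi$. Orthogonality of martingale increments gives

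$$\chi\le10\eta^2E_0\sum_{i\le\sigma}\Gamma_{i-1}^2\le20\eta^2(C'+n\chi).$$

Since $40n\eta^2\le1$, it follows that $\chi\le40\eta^2C'$. The remainder

$$\Gamma_\sigma-1-\eta\sum_{i\le\sigma}w_i\xi_i=\eta\sum_{i\le\sigma}(\Gamma_{i-1}-1)w_i\xi_i$$

has second moment at most $10\eta^2n\chi$. Its mean absolute value is therefore at most $20\eta^2\sqrt{nC'}\le180C'/n$.

The *view* of the test consists of its own random choices and the states returned to it. Under $E_0$, the view is independent of the marks. Define $d(y)=0$ for a state first seen as a query. If $y'$ answers a query at $y$, let $d(y')=d(y)+1$ when the bit of $y'$ lies in $A$, and let $d(y')=0$ otherwise. Then

$$P_0\{t(y_i)\ge j\mid\text{view}\}=4^{-j}\,1\{d(y_i)\ge j\},\qquad0\le j\le K.\tag{9}$$

Put $U=\sum_{i\le\sigma}E_0[w_i\mid\text{view}]\,\xi_i$. Because $I$, $\sigma$, and the $\xi_i$ are functions of the view, inequality (8) gives

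$$\gamma\delta/5\le\eta\,|E_0[IU]|+182C'/n.\tag{10}$$

*Part 4: Bounding the first-order term.* We claim that

$$|E_0[IU]|\le4\mu C'/K^\alpha.\tag{11}$$

Suppose first that $\alpha=1/2$. By (9),

$$U=\mu\sum_{i\le\sigma}1\{d(y_i)\ge K\}\,\xi_i,$$

so $E_0U^2\le10\mu^2C'$. Since $d(y_i)<i$, the variable $U$ vanishes unless $\sigma>K$. This event has probability at most $C'/K$. The Cauchy–Schwarz inequality now gives (11).

Suppose next that $\alpha=1$. The queries then form runs that start at $y_0$ and never branch. Consider a run with answer bits $\omega^{(1)},\omega^{(2)},\dots$. By (9), its $l$th query contributes

$$\sum_{j=0}^{\min\{K,l\}-1}\left(\prod_{s=l-j}^{l-1}\frac{\omega^{(s)}}p\right)\left(\frac{\omega^{(l)}}p-1\right)$$

to $(1-p)BU$. Terms with the same value of $l-j$ telescope. Therefore

$$(1-p)BU=\sum_{i\le\sigma}(\Pi_i-1),$$

where $\Pi_i$ is the product of $\omega/p$ over query $i$ and the next $K-1$ queries of the same run, as far as those queries are made.

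Each factor is selected before its bit is drawn and has conditional mean one. So, given the history before query $i$, the nonnegative variable $\Pi_i$ has mean one. Both $E_0[I\Pi_i;\sigma\ge i]$ and $E_0[I;\sigma\ge i]$ thus lie in $[0,P_0\{\sigma\ge i\}]$. Summing over $i$ gives $(1-p)B\,|E_0[IU]|\le C'$. This implies (11), because $1-p\ge1/4$ and $\mu=K/B$.

Finally, substitute (11) into (10), and use $\eta\mu=3\delta$ and $1/n=\delta/B\le\delta/K^\alpha$. We obtain $\gamma/5\le194C'/K^\alpha$, which proves the proposition. □

These propositions yield the main theorem.

THEOREM 9. *Let Assumptions 1 and 2 hold, with costs in $[0,1]$ and with rules and effort as in Definitions 2 and 3.*

(a) *If $\Lambda<\infty$, then the infimum of the effort over all convergent, $T$-selective rules is, up to absolute positive constant factors,*

$$\tau\left(\frac1{T^2}+\frac\Lambda T\right)\ \text{for replication rules},\qquad\tau\left(\frac1{T^2}+\frac{\sqrt\Lambda}T\right)\ \text{for branching rules}.$$

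*Algorithms 1 and 2 attain these orders.*

(b) *If $N=\infty$ and $\epsilon=0$, then no convergent rule of either kind has finite effort. This holds even if $\tau=1$ and only finite irreducible simulators are allowed.*

PROOF. (a) The upper bounds are Theorems 4 and 5. For the lower bounds, let $K=\lfloor\Lambda/200\rfloor$.

If $K\le\beta$, then $\Lambda^\alpha\le\Lambda\le400\beta$, and Proposition 7 suffices.

If $K>\beta$, then Proposition 8 applies with $\gamma=\beta/2$, because $52\ln32<200$. Since $K\ge\Lambda/400$, it gives $C+1\ge\beta(\Lambda/400)^\alpha/2000$. Proposition 7 gives $C\ge\beta^2/1100$, and hence also $C+1\le1101C$. Together these inequalities prove the lower bounds.

(b) The number $\gamma>0$ exists for every convergent rule. If the effort were finite, Proposition 8 would hold for all large $K$, which is impossible. Every simulator used in the proofs is finite and irreducible. □

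## 5. Conclusion

For bounded costs, a known mixing bound, and rules that retain no data between iterations, we have determined when the growing run lengths of Alrefaei and Andradóttir (1999) can be replaced by constant expected effort. This is possible exactly when $\Lambda$ is finite, that is, when a positive tolerance is accepted or a lower bound on the stationary probabilities is known. In that case, annealing attains the least order of effort among all convergent, $T$-selective rules. Saving one simulation state reduces the dependence on $\Lambda$ from linear to square root.

The lower bounds do not cover searches that carry observations or simulation states between iterations, or rules that use common random numbers. The upper bounds need stronger assumptions than the convergence theorem of Alrefaei and Andradóttir. In particular, they do not apply to the $M/M/1$ example in that paper, which has unbounded costs and is not uniformly ergodic. They also bound only the expected work, and the exact warm-up has a rare branch whose expected length is polynomial in $N$. We have not optimized the constants or tested the algorithms numerically.
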